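\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Vector Quantization with Random Thresholds:\\
The Least Saving from Entropy Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a uniform scalar source and many randomly placed thresholds, entropy coding is known to save $1-\gamma$ nats, where $\gamma$ is Euler's constant. This is shown to be the least possible saving per dimension for Poisson hyperplane quantizers. If $\R^n$ is partitioned by any nondegenerate stationary Poisson hyperplane process, the high-resolution saving for a uniform source is at least $n(1-\gamma)$, with equality exactly when only $n$ directions are used. This is a Shannon-entropy counterpart of Reisner's inequality for zonoids. A matching result holds for frame expansions in which each coefficient goes to $K$ independently dithered quantizers with a common step size. The proofs rest on a sharp bound for the rate of a stationary scalar quantizer when the source and side information are jointly log-concave. For log-concave sources, the method also bounds joint rates and scalar distortion at every resolution.
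\end{abstract}

\section{Introduction}

How much does entropy coding save when a vector is quantized by randomly placed hyperplanes? For a scalar, the answer was found by Goyal~\cite{Goyal}. If $K-1$ thresholds are dropped independently and uniformly on the support of a uniform source, the average output entropy falls short of $\ln K$ by
\begin{equation}
\label{eq:gK}
 g_K \ = \ \ln K-\sum_{k=2}^K\frac1k ,
\end{equation}
which tends to $1-\gamma\approx0.423$ nats. The same number describes $K$ independently dithered uniform quantizers of one step size working in parallel. Treating the $n$ coordinates of a vector separately therefore saves $ng_K$.

Thresholds can, however, be applied to any number of linear measurements, as in a quantized frame expansion~\cite{GVT}. The cells are then polytopes with no tractable volume distribution. Since the saving measures how unequal the cell volumes are, one might guess that extra directions would even out the cells and reduce it. We show that the opposite is true.

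To be precise, consider a stationary random partition of $\R^n$ with $N$ cells per unit volume, and let $Z$ be the cell containing the origin. Put
\begin{equation}
\label{eq:saving}
 r \ = \ -\E\ln\vol(Z), \qquad \Gamma \ = \ \ln N-r .
\end{equation}
A source that is uniform on a cube of large volume $V$ occupies about $NV$ cells, while its average output entropy is $\ln V+r+o(1)$. Thus $\Gamma$ is the high-resolution \emph{saving}. We prove two sharp bounds.
\begin{itemize}
\item Let a frame have pairwise nonparallel vectors, and send each coefficient to $K$ independently dithered uniform quantizers with a common step size. Then $\Gamma\ge ng_K$, with equality if and only if the frame is a basis.
\item For every nondegenerate stationary Poisson hyperplane process, $\Gamma\ge n(1-\gamma)$, with equality if and only if the hyperplanes have just $n$ directions.
\end{itemize}
The second statement says that $\E\ln(N\vol(Z))$ is minimized by parallel mosaics. The corresponding statement for $\E[N\vol(Z)]$ is Reisner's theorem~\cite{Reisner}, which settles Mahler's conjecture for zonoids.

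When one more coefficient is quantized, the earlier outputs act as side information. Section~\ref{sec:scalar} shows that, among all jointly log-concave side information with a given conditional entropy, Goyal's random quantizer with many levels is the least useful. Section~\ref{sec:parallel} deduces a bound on joint rates that needs no high-resolution assumption. Section~\ref{sec:frames} proves the two statements above, and Section~\ref{sec:discussion} compares the results with earlier work. All entropies are in nats.

\section{One Quantizer with Side Information}
\label{sec:scalar}

A random vector is \emph{log-concave} if it has a log-concave density on some affine subspace. This class is closed under affine maps and under joining independent vectors~\cite{Borell}. We also use Pr\'ekopa's theorem~\cite{Prekopa}: integrating out some variables of a log-concave function leaves a log-concave function. If $(Y,W)$ is log-concave, then $h(Y\mid W)$ is finite unless some nontrivial linear combination of the coordinates of $Y$ is an affine function of $W$. In that case we put $h(Y\mid W)=-\infty$.

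A \emph{threshold set} $\T$ is a stationary, locally finite random subset of $\R$, independent of the source and side information. It cuts the line into cells. Two points at distance $t$ share a cell with probability
$$
 p(t) \ = \ \Prob\bigl(\T\cap(0,t]=\emptyset\bigr).
$$
A \emph{channel} is either a dithered lattice $\{(j+a)\Delta\}_{j\in\mathbb Z}$, with $a$ uniform on $[0,1)$, or a Poisson process. The latter is the limit of many coarse dithered lattices. A \emph{bank} is a nonempty finite union of independent channels. For a bank, $p(t)=e^{-\lambda_0t}\prod_j(1-t/\Delta_j)_+$, which is log-concave.

Two numbers are attached to a bank. Its \emph{density} $\lambda$ is the mean number of thresholds per unit length. Its \emph{effective density} is $\nu=\exp(-\E\ln L)$, where $L$ is the length of the cell containing a fixed point. We have
\begin{equation}
\label{eq:nu}
 \nu=e^{-g_K}\lambda \quad\text{for $K$ lattices of equal step,}
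 \qquad
 \nu=e^{-(1-\gamma)}\lambda \quad\text{for a Poisson process.}
\end{equation}
The first formula is~\cite[Thm.~2]{Goyal}. The second holds because $L$ then has density $\lambda^2\ell e^{-\lambda\ell}$.

Let $X$ be a scalar source with side information $W$, and let $\alpha(X)$ be its cell. The \emph{rate} is
$$
 R \ = \ H(\alpha(X)\mid W,\T).
$$
For a channel, the endpoints of $\alpha(X)$ are $X-A$ and $X+B$, where $(A,B)$ is independent of $(X,W)$. The pair $(A,B)$ is either uniform on a segment or a pair of independent exponentials, so it is log-concave. Conditioning on the endpoints has the same effect on the source as conditioning on $\alpha(X)$ and $\T$: it restricts the source to the cell. Hence \emph{the output of a bank can be appended to the side information without losing joint log-concavity}.

The \emph{Poisson pair} with parameter $c$ has $W$ with density $c^2we^{-cw}$ and $X$ conditionally uniform on $(0,W)$. It describes the position of a point within its cell when the thresholds are Poisson with density $c$. It is log-concave, and $h(X\mid W)=1-\gamma-\ln c$.

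\begin{theorem}
\label{thm:rate}
Let $(X,W)$ be log-concave, with $X$ scalar and $h(X\mid W)$ finite, and put $c=\exp(1-\gamma-h(X\mid W))$. For every threshold set,
\begin{equation}
\label{eq:rate}
 R \ \le \ \int_0^\infty \frac{1-p(t)}{t}\,e^{-ct}\,dt ,
\end{equation}
with equality for the Poisson pair. For a bank with effective density $\nu$,
\begin{equation}
\label{eq:bank}
 e^R \ \le \ 1+\nu\,e^{h(X\mid W)} .
\end{equation}
Inequality \eqref{eq:bank} is strict if the conditional density of $X$ is almost surely continuous on $\R$ and of bounded support.
\end{theorem}

The proof needs three lemmas. Throughout, $f$ and $F$ are the conditional density and distribution function of $X$ given $W$. Define a measure $\mu$ on $(0,\infty)$ by
\begin{equation}
\label{eq:mu}
 \int\varphi\,d\mu \ = \ \E\iint_{x<y}\varphi(y-x)\,\frac{f(x)f(y)}{F(y)-F(x)}\,dx\,dy ,
\end{equation}
where $x$ and $y$ range over the support of $f$. Put $C=\int t\,d\mu(t)$, and let $h_b$ be the binary entropy function. We will use the elementary integral
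\begin{equation}
\label{eq:rectangle}
 \int_0^a\!\!\int_0^b\frac{ds\,ds'}{s+s'} \ = \ (a+b)\ln(a+b)-a\ln a-b\ln b .
\end{equation}

\begin{lemma}
\label{lem:mu}
For every threshold set, $R=\int(1-p)\,d\mu$. Appending its output to $W$ replaces $d\mu$ by $p\,d\mu$. Also, $C=\E\int_\R h_b(F(s))\,ds$.
\end{lemma}
\begin{IEEEproof}
Fix $W$ and the thresholds. Splitting a cell into pieces of probability $a$ and $b$ raises the entropy by the right side of \eqref{eq:rectangle}. The left side is the integral of the kernel $f(x)f(y)/(F(y)-F(x))$ over the pairs that this split separates. Insert the thresholds one at a time. By monotone convergence, the entropy is the integral of the kernel over all pairs $x<y$ in different cells. Averaging gives the first claim.

Conditioning on a cell $J$ restricts the kernel to $J\times J$ and divides it by the probability of $J$. Averaging over $J$ and $\T$ gives the second claim. For the third, write $y-x=\int 1\{x<s<y\}\,ds$ and use \eqref{eq:rectangle}.
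\end{IEEEproof}

We next recall the \emph{single-crossing} comparison from reliability theory~\cite{BarlowP}. Let $G$ be log-concave on $[0,\infty)$ with $G(0)=1$, and suppose that $\int(G(t)-e^{-\beta t})\,\omega(t)\,dt=0$ for a positive weight $\omega$. Then
\begin{equation}
\label{eq:crossing}
 \int_0^\infty\bigl(G(t)-e^{-\beta t}\bigr)\,\omega(t)\,\varphi(t)\,dt \ \ge \ 0
\end{equation}
for every bounded nonincreasing $\varphi$. Indeed, $\ln G(t)+\beta t$ is concave and vanishes at $0$, so it is nonnegative up to some $t_0$ and nonpositive afterwards. Replacing $\varphi$ by $\varphi-\varphi(t_0)$ makes the integrand nonnegative. The inequality is strict if $\varphi$ is strictly decreasing and $G$ is not exponential.

The following lemma is the main step.

\begin{lemma}
\label{lem:key}
Under the hypotheses of Theorem~\ref{thm:rate}, $0<C<\infty$, and every threshold set satisfies
\begin{equation}
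\label{eq:key}
 \int t\,p(t)\,d\mu(t) \ \ge \ \int_0^\infty p(t)\,e^{-t/C}\,dt .
\end{equation}
The inequality is strict if $\T$ is Poisson and $f$ is almost surely continuous on $\R$ and of bounded support.
\end{lemma}
\begin{IEEEproof}
For an integrable $g\ge0$ and $t\ge0$, let $\Omega_g(t)$ be the set of $(a,b)\in(0,\infty)^2$ such that
$$
 a\le\int_{-\infty}^x g \quad\text{and}\quad b\le\int_{x+t}^\infty g \qquad\text{for some } x .
$$
Define
$$
 G_g(t) \ = \ \iint_{\Omega_g(t)}\frac{da\,db}{a+b},
 \qquad G(t) \ = \ \E\,G_f(t).
$$
The substitution $(a,b)=(\theta v,(1-\theta)v)$ gives
\begin{equation}
\label{eq:v}
 G_g(t)=\int_0^1v_g(t,\theta)\,d\theta,
 \qquad
 v_g(t,\theta)=\max_x\,\min\left\{\frac1\theta\int_{-\infty}^xg,\ \frac1{1-\theta}\int_{x+t}^\infty g\right\}.
\end{equation}
In particular, multiplying $g$ by a constant multiplies $G_g$ by that constant. Also, $G(0)=1$ and $G(t)\to0$ as $t\to\infty$.

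\emph{Step 1: the integral of $G$.} For $a+b<1$, the point $(a,b)$ lies in $\Omega_f(t)$ exactly when $t\le F^{-1}(1-b)-F^{-1}(a)$. This upper limit is the length of $\{s: a<F(s)<1-b\}$. By \eqref{eq:rectangle},
$$
 \int_0^\infty G_f(t)\,dt
 \ = \ \int_\R\int_0^{F(s)}\!\!\int_0^{1-F(s)}\frac{db\,da}{a+b}\,ds
 \ = \ \int_\R h_b(F(s))\,ds .
$$
The same identity applies to the normalized restriction of $f$ to any cell $J$ of $\T$. Lemma~\ref{lem:mu} therefore gives
\begin{equation}
\label{eq:integrals}
 C=\int_0^\infty G(t)\,dt,
 \qquad
 \int t\,p(t)\,d\mu(t)=\int_0^\infty\E\sum_JG_{f1_J}(t)\,dt .
\end{equation}

\emph{Step 2: $G$ is log-concave.} Restrict $W$ to the affine hull of its support, so that $(X,W)$ has a log-concave density $q(x,w)$. With $a=e^{u_1}$ and $b=e^{u_2}$,
$$
 G(t) \ = \ \iiint 1\{(t,w,u_1,u_2)\in\mathcal K\}\,\frac{du_1\,du_2\,dw}{e^{-u_1}+e^{-u_2}} ,
$$
where $\mathcal K$ consists of the points for which some $x$ satisfies
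$$
 u_1\le\ln\int_{-\infty}^xq(y,w)\,dy,
 \qquad
 u_2\le\ln\int_{x+t}^\infty q(y,w)\,dy .
$$
By Pr\'ekopa's theorem, both right sides are concave in $(x,t,w)$. Thus $\mathcal K$ is a projection of a convex set, and so is convex. The weight $1/(e^{-u_1}+e^{-u_2})$ is log-concave. A second use of Pr\'ekopa's theorem shows that $G$ is log-concave. Since $G$ tends to zero, it decays exponentially, and $C<\infty$. Clearly $C>0$.

\emph{Step 3: cutting by $\T$ costs at most a factor $p(t)$.} We claim that
\begin{equation}
\label{eq:cut}
 \E\sum_JG_{f1_J}(t) \ \ge \ p(t)\,G(t).
\end{equation}
Fix $W$, $t>0$ and $\theta$ with $v_f(t,\theta)>0$. The two terms in the minimum in \eqref{eq:v} are continuous in $x$. The first rises from $0$ and the second falls to $0$, so the maximum is attained at a point $x_g$ where they agree. Hence, for every $\rho>0$,
\begin{equation}
\label{eq:NP}
\begin{split}
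 (\rho\theta+1-\theta)\,v_g(t,\theta)
 &\ = \ \int_{-\infty}^{x_g}\rho\,g(x)\,dx+\int_{x_g}^\infty g(x+t)\,dx\\
 &\ \ge \ \int_\R\min\{\rho\,g(x),\,g(x+t)\}\,dx .
\end{split}
\end{equation}
Since $v_f>0$, both $x_f$ and $x_f+t$ are interior to the support of $f$. Choose $\rho=f(x_f+t)/f(x_f)$, and put $k(x)=\min\{\rho f(x),f(x+t)\}$. Log-concavity gives $\rho f(x)\le f(x+t)$ for $x\le x_f$, and the reverse inequality for $x\ge x_f$. So \eqref{eq:NP} is an equality when $g=f$.

When $g=f1_J$, the last integrand in \eqref{eq:NP} is $k(x)$ if both $x$ and $x+t$ lie in $J$, and is zero otherwise. Summing over $J$ and averaging over $\T$ yields
$$
 (\rho\theta+1-\theta)\,\E_\T\sum_Jv_{f1_J}
 \ \ge \ p(t)\int k
 \ = \ (\rho\theta+1-\theta)\,p(t)\,v_f .
$$
Cancel the common factor and average over $\theta$ and $W$ to obtain \eqref{eq:cut}.

By \eqref{eq:integrals} and \eqref{eq:cut}, the left side of \eqref{eq:key} is at least $\int pG$. Applying \eqref{eq:crossing} with $\beta=1/C$, $\omega=1$ and $\varphi=p$ proves \eqref{eq:key}.

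For strictness, let $f$ be continuous with support $[x_0,x_1]$, and let $0<t<x_1-x_0$. Since $f(x_0)=0<f(x_0+t)$, we have $\rho f(x)<f(x+t)$ on some interval $(x_0,x_0+\varepsilon)$. With positive probability, a Poisson process has a cell $J=[y_0,y_1)$ with $x_0<y_0<y_1-t<x_0+\varepsilon$. For $g=f1_J$, the point $x_g$ lies in $(y_0,y_1-t)$, and $g(x+t)>k(x)$ on $(x_g,y_1-t)$. Thus \eqref{eq:NP} is strict for this cell. This holds for a set of $(W,t,\theta)$ of positive measure, so \eqref{eq:key} is strict.
\end{IEEEproof}

Now append to $W$ the output of an auxiliary Poisson channel of density $\tau\ge0$. The new pair is log-concave, and its measure \eqref{eq:mu} is $e^{-\tau t}d\mu(t)$. Write $C(\tau)$ and $c(\tau)$ for its values of $C$ and $c$. The conditional entropy drops by the rate $R_\tau$ of the auxiliary channel, so Lemma~\ref{lem:mu} gives
\begin{equation}
\label{eq:flow}
 C(\tau)=\int te^{-\tau t}\,d\mu(t),
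 \qquad
 \ln\frac{c(\tau)}{c}=R_\tau=\int_0^\tau C(s)\,ds .
\end{equation}
In particular, $C(\tau)$ is continuous and $c'(\tau)=c(\tau)C(\tau)$.

\begin{lemma}
\label{lem:moments}
Under the hypotheses of Theorem~\ref{thm:rate}, $\int t^2\,d\mu(t)\le C^2\le c^{-2}$.
\end{lemma}
\begin{IEEEproof}
Lemma~\ref{lem:key} with $p(t)=e^{-\tau t}$ gives $C(\tau)\ge C/(1+\tau C)$. Hence $(C-C(\tau))/\tau\le C^2$, and letting $\tau\to0$ proves the first inequality. By \eqref{eq:flow}, we also have $c(\tau)\ge c\,(1+\tau C)$. The second inequality will follow once we show that $\limsup_{\tau\to\infty}c(\tau)/\tau\le1$.

Let $\widetilde X$ be drawn uniformly from the auxiliary cell containing $X$, and let $L$ be the length of that cell. Given $W$ and the auxiliary thresholds, $\widetilde X$ has conditional entropy $R_\tau+\E\ln L$. Thus $R_\tau+1-\gamma-\ln\tau\le h(\widetilde X\mid W)$, that is,
$$
 \ln\frac{c(\tau)}{\tau} \ \le \ h(\widetilde X,W)-h(X,W).
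$$
Since $\E(\widetilde X-X)^2\le\E L^2=6/\tau^2$, the pair $(\widetilde X,W)$ tends to $(X,W)$ in mean square. Differential entropy is upper semicontinuous under such convergence, because relative entropy with respect to a fixed Gaussian is lower semicontinuous. This proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
Apply Lemmas~\ref{lem:key} and~\ref{lem:moments} to the pair with the auxiliary channel appended. Since $1-p$ is nondecreasing and $C(\tau)\le1/c(\tau)$,
\begin{align*}
 \int t\,(1-p(t))\,e^{-\tau t}\,d\mu(t)
 &\ \le \ C(\tau)\int_0^\infty\bigl(1-p(sC(\tau))\bigr)e^{-s}\,ds\\
 &\ \le \ C(\tau)\int_0^\infty\bigl(1-p(s/c(\tau))\bigr)e^{-s}\,ds\\
 &\ = \ c'(\tau)\int_0^\infty(1-p(t))\,e^{-c(\tau)t}\,dt .
\end{align*}
Integrate over $\tau\in(0,\infty)$. The left side becomes $R$. Since $c(\tau)$ increases from $c$ to $\infty$, the right side becomes the integral in \eqref{eq:rate}. For the Poisson pair, $d\mu=\E(1-t/W)_+\,dt/t=e^{-ct}\,dt/t$, so equality holds.

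For a bank, $p$ is the survival function of the distance $B$ from a fixed point to the next threshold. By stationarity, $B$ is uniform on $(0,L)$ given $L$, so $\E\ln B=-1-\ln\nu$. An exponential variable of rate $\beta=e^{1-\gamma}\nu$ has the same expected logarithm. Equivalently, $\int(p(t)-e^{-\beta t})\,dt/t=0$. Now \eqref{eq:crossing}, with $\omega(t)=1/t$ and $\varphi(t)=e^{-ct}$, gives
$$
 R \ \le \ \int_0^\infty\frac{1-e^{-\beta t}}{t}\,e^{-ct}\,dt \ = \ \ln\left(1+\frac\beta c\right),
$$
which is \eqref{eq:bank}.

If the bank contains a lattice, then $p$ is not exponential and the last comparison is strict. Otherwise the bank is a Poisson process. Under the stated condition on $f$, the first inequality of this proof is then strict at $\tau=0$ by Lemma~\ref{lem:key}. By continuity it is strict for all small $\tau$.
\end{IEEEproof}

The Poisson pair is also the worst case for distortion.

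\begin{theorem}
\label{thm:mse}
If $(X,W)$ is log-concave and $X$ is scalar, then
\begin{equation}
\label{eq:mse}
 \E\var(X\mid W) \ \le \ \tfrac12\,e^{-2(1-\gamma)}\,e^{2h(X\mid W)} ,
\end{equation}
with equality for the Poisson pair.
\end{theorem}
\begin{IEEEproof}
We may assume that $h(X\mid W)$ is finite. For functions on $(0,1)$, consider the quadratic form and associated symmetric operator
$$
 \mathcal E(\psi)=\iint_{u<u'}\frac{(\psi(u')-\psi(u))^2}{u'-u}\,du\,du',
 \qquad
 \mathcal L\psi(u)=\int_0^1\frac{\psi(u)-\psi(u')}{|u-u'|}\,du' .
$$
The operator maps $u^k$ to $2(\sum_{j\le k}1/j)\,u^k$ plus terms of lower degree. So the Legendre polynomials on $(0,1)$ are its eigenfunctions~\cite{Tuck}, and the nonconstant ones have eigenvalue at least $2$. Let $\psi_k$ be a Legendre partial sum of $\psi\in L^2$. Then $\psi-\psi_k$ is orthogonal to $\mathcal L\psi_k$, so $\mathcal E(\psi)\ge\mathcal E(\psi_k)\ge2\var\psi_k$. Hence $\mathcal E(\psi)\ge2\var\psi$.

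Take $\psi=F^{-1}$ and average over $W$. By Lemma~\ref{lem:moments},
$$
 2\,\E\var(X\mid W) \ \le \ \int t^2\,d\mu(t) \ \le \ c^{-2},
$$
which is \eqref{eq:mse}. For the Poisson pair, $\E\var(X\mid W)=\E W^2/12=1/(2c^2)$.
\end{IEEEproof}

For comparison with~\cite{Goyal}, let $W$ be the output of a bank applied to a log-concave scalar source, and decode to centroids. Since $h(X\mid W)=h(X)-R$, the mean-squared error satisfies
$$
 D \ \le \ 6e^{-2(1-\gamma)}\cdot\tfrac1{12}\,e^{2h(X)}e^{-2R} .
$$
Goyal obtained the factor $6e^{-2(1-\gamma)}\approx2.58$ as a high-resolution limit for equal step sizes, and he separately treated two channels with unequal steps. For log-concave sources, it is an upper bound at every resolution and for any number of distinct step sizes.

\section{Parallel Quantizers for a Vector Source}
\label{sec:parallel}

Let each coordinate of $Y=(Y_1,\ldots,Y_m)$ be quantized by its own bank. The banks are independent and have effective densities $\nu_1,\ldots,\nu_m$. The coordinates may be linearly dependent, as they are for a frame expansion. For $S\subseteq\{1,\ldots,m\}$, write $Y_S=(Y_k)_{k\in S}$ and $\nu_S=\prod_{k\in S}\nu_k$.

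\begin{theorem}
\label{thm:joint}
Let $(Y,W)$ be log-concave. The joint entropy $R$ of the $m$ outputs, given $W$ and the thresholds, satisfies
\begin{equation}
\label{eq:joint}
 e^R \ \le \ \sum_{S\subseteq\{1,\ldots,m\}}\nu_S\,e^{h(Y_S\mid W)} ,
\end{equation}
where the empty set contributes $1$.
\end{theorem}
\begin{IEEEproof}
Use induction on $m$, the case $m=0$ being trivial. Let $R'(W)$ be the rate of the first $m-1$ banks given $W$. It is finite by the induction hypothesis. If $h(Y_m\mid W)=-\infty$, then $Y_m$ is a function of $W$, so $R=R'(W)$ and we are done.

Otherwise, let $W'$ be $W$ with the first $m-1$ outputs appended. Expanding the conditional mutual information between $Y_m$ and those outputs in two ways gives
$$
 R'(W)-R'(W,Y_m) \ = \ h(Y_m\mid W)-h(Y_m\mid W').
$$
The pair $(Y_m,W')$ is log-concave. By the chain rule and \eqref{eq:bank},
$$
 e^R \ \le \ e^{R'(W)}\bigl(1+\nu_me^{h(Y_m\mid W')}\bigr)
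 \ = \ e^{R'(W)}+\nu_m\,e^{h(Y_m\mid W)}\,e^{R'(W,Y_m)} .
$$
Apply the induction hypothesis to both terms. The first gives the sets in \eqref{eq:joint} that omit $m$. By the chain rule, the second gives those that contain $m$.
\end{IEEEproof}

Equality holds at every resolution for Poisson banks applied to independent Poisson pairs. Without side information, $h(Y_S)+\ln\nu_S$ is the usual high-resolution approximation to the rate of the banks in $S$. So the exact joint rate never exceeds the logarithm of the sum of the exponentials of these approximations.

If each bank is a single lattice, then $R=h(Y+U)-\sum_k\ln\Delta_k$, where $U$ is independent of $Y$ and uniform on a box with sides $\Delta_k$~\cite{ZamirF}. For log-concave $Y$, inequality \eqref{eq:joint} becomes
\begin{equation}
\label{eq:steiner}
 e^{h(Y+U)} \ \le \ \sum_S e^{h(Y_S)}\prod_{k\notin S}\Delta_k .
\end{equation}
This mirrors the Steiner formula for the volume of a convex body plus a box, with exponentiated marginal entropies in place of the volumes of projections.

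\section{Frames and Poisson Hyperplanes}
\label{sec:frames}

Let the nonzero vectors $\phi_1,\ldots,\phi_m$ span $\R^n$, and quantize the coefficients $\langle\phi_k,x\rangle$ by independent banks. This partitions $\R^n$ by hyperplanes. Let $\Phi_S$ be the matrix with rows $\phi_k$, $k\in S$, and put $\lambda_S=\prod_{k\in S}\lambda_k$. Almost surely each vertex lies on exactly $n$ hyperplanes. It is then the lowest point, in a generic direction, of exactly one cell. Counting vertices gives the cell density
\begin{equation}
\label{eq:N}
 N \ = \ \sum_{|S|=n}\lambda_S\,|\det\Phi_S| .
\end{equation}

To check the interpretation of \eqref{eq:saving}, let $X_0$ be uniform on the unit cube $I$. By stationarity, the source $sX_0$ has rate
$$
 n\ln s-\E\ln\vol\bigl(Z\cap s(I-X_0)\bigr).
$$
The sets $s(I-X_0)$ increase to $\R^n$, so this is $n\ln s+r+o(1)$ by monotone convergence.

\begin{theorem}
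\label{thm:frames}
For every frame with independent banks,
\begin{equation}
\label{eq:frames}
 \delta \ := \ \sum_{|S|=n}\nu_S\,|\det\Phi_S|-e^r \ \ge \ 0 .
\end{equation}
Adding a vector with its own independent bank never decreases $\delta$. If the vectors are pairwise nonparallel, then $\delta=0$ if and only if $m=n$.
\end{theorem}
\begin{IEEEproof}
We first represent $Z$ by a log-concave pair. For each channel $j$, let $\psi_j$ be its frame vector, and let $-A_j$ and $B_j$ be the endpoints of its cell around $0$. The vector $U=(A_j,B_j)_j$ lies in the affine space where $A_j+B_j=\Delta_j$ for each lattice channel. Its density there is proportional to
$$
 1\{U\ge0\}\,\exp\Bigl(-\sum_{j\ \mathrm{Poisson}}\tau_j(A_j+B_j)\Bigr),
$$
where $\tau_j$ is the density of channel $j$. Define the injective linear map $Mx=(\langle\psi_j,x\rangle,-\langle\psi_j,x\rangle)_j$. Up to its boundary, $Z=\{x:U+Mx\ge0\}$.

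Write $U=W+MX$, with $W$ orthogonal to the range of $M$. Then $(X,W)$ is log-concave. The sums $A_j+B_j$ depend only on $W$. So, given $W$, the point $X$ is uniform on the polytope $P_W=\{x:W+Mx\ge0\}$, and $Z=P_W-X$.

Now add a vector $\phi$ whose bank has effective density $\nu$. Rescaling the vector together with its bank, assume that $\|\phi\|=1$. Put $Y=\langle\phi,X\rangle$. The new bank cuts $P_W$ into slices. By stationarity, the slice containing $X$, translated by $-X$, is distributed as the new cell around the origin. Hence the rate of the new bank given $W$ is $r_{\rm new}-r$.

The conditional density of $Y$, evaluated at $Y$, is $\vol_{n-1}(Z\cap\phi^\perp)/\vol(Z)$. Thus $h(Y\mid W)=r_\phi-r$, where $r_\phi=-\E\ln\vol_{n-1}(Z\cap\phi^\perp)$. Inequality \eqref{eq:bank} now reads
\begin{equation}
\label{eq:recursion}
 e^{r_{\rm new}} \ \le \ e^r+\nu\,e^{r_\phi} .
\end{equation}

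We proceed by induction on $n$. In dimension $0$, both terms in \eqref{eq:frames} are taken to be $1$. The section $Z\cap\phi^\perp$ is the cell around the origin for the frame projected onto $\phi^\perp$, with zero vectors discarded. The determinant of $n-1$ projected vectors has the same absolute value as that of the original vectors together with $\phi$. So the induction hypothesis gives
$$
 \nu\,e^{r_\phi} \ \le \ \nu\sum_{|S|=n-1}\nu_S\,|\det(\Phi_S,\phi)| .
$$
The right side is exactly the increase of the sum in \eqref{eq:frames}. Hence $\delta$ does not decrease. For a basis, $\vol(Z)=\prod_kL_k/|\det\Phi|$, so $\delta=0$. Every frame is obtained by adding vectors to a basis, which proves \eqref{eq:frames}.

Finally, add to a basis a vector $\phi$ parallel to none of its members. Then $P_W$ is a parallelepiped, and $Y$ is conditionally a sum of at least two independent nondegenerate uniform variables. Its density is continuous and of bounded support. By Theorem~\ref{thm:rate}, \eqref{eq:recursion} is strict, so $\delta>0$. It stays positive as further vectors are added.
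\end{IEEEproof}

Suppose that every bank consists of $K$ lattices with a common step, which may vary from bank to bank. Then $\nu_S=e^{-ng_K}\lambda_S$ for $|S|=n$ by \eqref{eq:nu}. Comparing \eqref{eq:N} with \eqref{eq:frames} gives
\begin{equation}
\label{eq:savingK}
 \Gamma \ \ge \ n\,g_K .
\end{equation}
For pairwise nonparallel vectors, equality holds exactly for bases.

We turn to arbitrary distributions of directions. Let $\Lambda$ be a finite measure on the unit sphere of $\R^n$. Call it \emph{nondegenerate} if its support spans $\R^n$. Take the hyperplanes $\{x:\langle u,x\rangle=s\}$, where the pairs $(u,s)$ form a Poisson process with intensity $\Lambda(du)\,ds$. Every stationary Poisson hyperplane process has this form, and the cell density is
\begin{equation}
\label{eq:NPoisson}
 N \ = \ \frac1{n!}\int|\det(u_1,\ldots,u_n)|\,\Lambda(du_1)\cdots\Lambda(du_n) \ = \ \vol(\Pi),
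\end{equation}
where $\Pi$ is the zonoid with support function $\frac12\int|\langle u,x\rangle|\,\Lambda(du)$ \cite[Chs.~4 and~10]{SchneiderW}. Writing $\Pi^\circ$ for the polar body, we also have
\begin{equation}
\label{eq:meanvol}
 \E\vol(Z) \ = \ \int_{\R^n}\exp\Bigl(-\int|\langle u,x\rangle|\,\Lambda(du)\Bigr)dx \ = \ \frac{n!}{2^n}\vol(\Pi^\circ).
\end{equation}

\begin{theorem}
\label{thm:poisson}
For every nondegenerate stationary Poisson hyperplane process in $\R^n$,
\begin{equation}
\label{eq:poisson}
 \Gamma \ = \ \E\ln\bigl(N\vol(Z)\bigr) \ \ge \ n(1-\gamma).
\end{equation}
Equality holds if and only if the support of $\Lambda$ lies on $n$ lines through the origin.
\end{theorem}
\begin{IEEEproof}
Put $\delta(\Lambda)=e^{-n(1-\gamma)}N-e^r$. By scaling, $\delta(\kappa\Lambda)=\kappa^n\delta(\Lambda)$ for $\kappa>0$. By Lemma~\ref{lem:continuity} in the Appendix, $\delta$ is weakly continuous on nondegenerate measures.

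A finitely supported $\Lambda$ describes a frame with Poisson banks, and $\delta(\Lambda)$ is then the quantity in \eqref{eq:frames}. Increasing such a measure amounts to adding vectors, possibly repeated ones. So $\delta$ is nonnegative and nondecreasing on finitely supported nondegenerate measures. To extend this, push measures forward under measurable maps of the sphere that have finite range and converge uniformly to the identity. These maps preserve order between measures. By continuity, $\delta$ is nonnegative and nondecreasing on all nondegenerate measures. This proves \eqref{eq:poisson}.

If the support lies on $n$ lines, we have a basis and $\delta(\Lambda)=0$. Otherwise the support contains pairwise nonparallel $u_1,\ldots,u_{n+1}$ that span $\R^n$. Let $O_i$ be the cap of radius $\varepsilon$ around $u_i$, and set
$$
 \Lambda_\varepsilon \ = \ \sum_{i=1}^{n+1}\frac{\Lambda(\,\cdot\cap O_i)}{\Lambda(O_i)} .
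$$
As $\varepsilon\to0$, this converges to the measure with a unit mass at each $u_i$, which has $\delta>0$ by Theorem~\ref{thm:frames}. Fix $\varepsilon$ with $\delta(\Lambda_\varepsilon)>0$, and then $\kappa>0$ with $\kappa\Lambda_\varepsilon\le\Lambda$. Monotonicity gives $\delta(\Lambda)\ge\kappa^n\delta(\Lambda_\varepsilon)>0$.
\end{IEEEproof}

An upper bound is classical. Jensen's inequality, \eqref{eq:NPoisson}, \eqref{eq:meanvol} and the Blaschke--Santal\'o inequality $\vol(\Pi)\vol(\Pi^\circ)\le\vol(B^n)^2$, with $B^n$ the unit ball, give $e^\Gamma\le n!\,2^{-n}\vol(B^n)^2\le\pi^n$. So the saving is always between $1-\gamma$ and $\ln\pi$ nats per dimension, or about $0.61$ and $1.65$ bits.

\section{Discussion}
\label{sec:discussion}

The closest earlier result to Theorem~\ref{thm:poisson} is Reisner's inequality~\cite{Reisner}: every origin-symmetric zonoid in $\R^n$ satisfies $\vol(\Pi)\vol(\Pi^\circ)\ge4^n/n!$, with equality only for parallelepipeds. Let $\widehat V$ be the volume of the typical cell of the mosaic, normalized to have mean one. The cell $Z$ is the volume-weighted typical cell, up to translation~\cite{SchneiderW}. Reisner's theorem and Theorem~\ref{thm:poisson} thus say, respectively, that
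$$
 \E\,\widehat V^2\ge2^n
 \qquad\text{and}\qquad
 \E\,\widehat V\ln\widehat V\ge n(1-\gamma).
$$
Jensen's inequality bounds the second quantity from above by the logarithm of the first, so it does not transfer the lower bound. The second moment is accessible through \eqref{eq:meanvol}, and we know of no comparable formula for the entropy. Integer moments of $\vol(Z)$ in the isotropic case were studied in~\cite{HorrmannH}. Baccelli and O'Reilly~\cite{BaccelliO} analyzed isotropic Poisson hyperplanes as a model of one-bit compression, using criteria such as the mean volume and the radius of $Z$.

Without side information, the sharp form of \eqref{eq:mse} is $\var X\le e^{-2}e^{2h(X)}$, due to Melbourne, Nayar and Roberto~\cite{MelbourneNR}; a vector version appears in~\cite{OpenAI}. It applies to each conditional law, but averaging it does not give a bound in terms of $h(X\mid W)$. Indeed, conditioning raises the best constant from about $0.135$ to about $0.215$. For $m=1$, inequality \eqref{eq:steiner} has the form of the reverse entropy power inequality proposed by Ball, Nayar and Tkocz~\cite{BallNT} for symmetric log-concave pairs; see~\cite{KyD} for recent work on independent summands. We claim no novelty for that case. It is the conditional form \eqref{eq:bank} that permits induction.

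Several ideas in the proofs are borrowed. Weighting a cell by its length is the method of~\cite{Goyal}, where an extension to general frames is suggested. The flow \eqref{eq:flow} imitates Stam's proof of the entropy power inequality~\cite{Stam}, with Poisson thresholds replacing Gaussian noise. The role of Fisher information is played by $\int h_b(F)$, known as cumulative paired entropy~\cite{KleinMD}. Inequality \eqref{eq:NP} is the Neyman--Pearson argument. Induction through hyperplane sections also drives the proof of Reisner's theorem in~\cite{GordonMR}, and \eqref{eq:recursion} mirrors the usual recursion for the volume of a zonotope.

Log-concavity cannot be dropped from Theorems~\ref{thm:rate}--\ref{thm:joint}. A source spread over many tiny, distant intervals has small differential entropy but large rate and variance. For $n\ge2$, our results concern rate only, and they do not determine the distortion or the largest possible saving. It would also be interesting to know whether parallel mosaics are extremal for $\E\,\widehat V^a$ throughout $0<a<2$.

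\appendix

The following lemma was used in the proof of Theorem~\ref{thm:poisson}. Quantitative stability results for the law of $Z$, also based on coupling, are given in~\cite{BonnetOR}.

\begin{lemma}
\label{lem:continuity}
If $\Lambda_j\to\Lambda$ weakly and $\Lambda$ is nondegenerate, then $N(\Lambda_j)\to N(\Lambda)$ and $r(\Lambda_j)\to r(\Lambda)$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{eq:NPoisson}. For the second, scaling lets us assume that all the measures have mass one. Use the same unit-density Poisson offsets $s_i$ for all the processes. By Skorokhod's theorem, the directions can be chosen, independently for different $i$ and independently of the offsets, so that $u_i^{(j)}\to u_i$ almost surely. Let $Z_j$ and $Z$ be the resulting cells around the origin.

For fixed $x$, only the finitely many hyperplanes with $|s_i|\le\|x\|$ can separate $x$ from the origin. Almost surely $x$ lies on none of the limiting hyperplanes. Hence $1\{x\in Z_j\}\to1\{x\in Z\}$ almost surely. The functions $\int|\langle u,x\rangle|\,\Lambda_j(du)$ converge uniformly on the unit sphere to a positive limit, so $\E\vol(Z_j)\to\E\vol(Z)$ by \eqref{eq:meanvol}. Scheff\'e's lemma then gives $\E|\vol(Z_j)-\vol(Z)|\to0$.

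It remains to check uniform integrability of $\ln\vol(Z_j)$ for large $j$. The positive parts are controlled by the bound on $\E\vol(Z_j)$. For the negative parts, every $Z_j$ contains the open ball of radius $\min_i|s_i|$. This radius is exponentially distributed, so its logarithm is integrable.
\end{IEEEproof}

\end{document}
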